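# Efficient Estimation of Piecewise Constant Volatility with an Unknown Innovation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider independent log-returns with piecewise constant volatility and a common, unknown innovation law. For this model, the Haar-Fisz estimator is known to have mean-square error $O(N^{-\min(1-\delta,2/v)})$, where $v$ is the variance of a squared innovation, under a condition on all moments. We construct an estimator with mean-square error at most $\{R+o(1)\}/N$ for every fixed positive step function and every innovation law with a finite fourth moment. The constant $R$ is explicit, and we prove that it is the local asymptotic minimax constant. Without a fourth moment, that constant is infinite.

The formula also covers a growing number of possibly shrinking jumps, with an error of $o(1/N)$ per segment. For this we assume that the innovations have a density, that the volatility is bounded above and away from zero, and that each squared jump times the shorter adjacent segment length is of larger order than $\log N$.

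**Keywords:** Adaptive Estimation; Change-Points; Fisz Transform; Local Minimax Risk; Volatility.

## 1 Introduction

A simple description of financial log-returns, studied by Fryzlewicz, Sapatinas & Subba Rao (2006), rests on three premises:

1. The returns are independent and centred.
2. Their variance is a step function of time, with unknown jumps.
3. The standardised returns $Z_t$ share a law which is unknown and may be skewed or leptokurtic.

Those authors estimate the variance by Haar-Fisz thresholding. Their main result (Theorems 3.1 and 3.2 of the 2005 preprint) bounds the mean-square error by $O(N^{-\min(1-\delta,2/v)})$, where $\delta\in(0,1)$ and $v=\operatorname{var}Z_t^2$. It requires moments of all orders, with controlled growth. For Laplace innovations it gives at best $N^{-2/5}$, and for Student innovations it does not apply.

More is known about rates in related problems. For a fixed step function in the mean, Yao & Au (1989) obtain parametric rates in probability. For a Gaussian mean with $M\ge2$ jumps, the worst-case mean-square error has order $M\log(2N/M)/N$ (Gao *et al.*, 2020). Verzelen *et al.* (2023) find optimal detection and localisation rates for many jumps in sub-Gaussian noise, and Cho & Kirch (2022) allow heavier tails. Multiscale methods for variances are given by Davies *et al.* (2012) and Frick *et al.* (2014).

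Efficiency has mainly been studied for the location of a jump. Bayes procedures are the efficient ones in parametric models (Ibragimov & Has'minskii, 1981; see also Grønneberg *et al.*, 2026). The closest work to ours is that of Ritov (1990), who estimates a single shrinking change efficiently without knowing the distributions, assuming that they lie in a regular family. We know of no earlier result which gives the optimal mean-square constant for the whole volatility curve when the innovation law is unknown.

The contributions of this paper are:

- an estimator with the rate $1/N$ and an explicit constant, for a fixed step function and any innovation law with four moments (Theorem 3.1);
- the same formula for bounded volatilities with many detectable jumps, large or small, if the law also has a density (Theorem 3.2);
- a nearly parametric bound for the same estimator, with no condition on the sizes or spacing of the jumps (Theorem 3.3);
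- a matching local minimax lower bound, which also shows that the fourth moment is needed (Theorem 4.1).

Several ingredients are borrowed. Our segmentation combines the ratio of Fisz (1955) with the narrowest-over-threshold rule of Baranowski *et al.* (2019). One-step estimation with a learnt score follows Stone (1975) and Bickel (1982), and our score estimator is of the type proposed by Cox (1985). That an unknown innovation law affects only the overall scale is familiar from GARCH models (Drost & Klaassen, 1997). Our final safeguard uses a segmentation in the manner of Davies *et al.* (2012).

Section 2 defines the model and the constant. Section 3 presents the estimator and its risk, Section 4 establishes optimality, and Section 5 concludes. Appendices A–C contain the proofs.

## 2 The model and the risk constant

### 2.1 The model

We observe
$$X_t=\sigma_tZ_t,\qquad t=1,\dots,N,\tag{1}$$
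where the $Z_t$ are *iid* with mean 0 and variance 1. The deterministic vector $\sigma^2=(\sigma_t^2)$ has jumps at $\tau_1<\dots<\tau_M$. With $\tau_0=0$ and $\tau_{M+1}=N$, it equals $\theta_j>0$ on the segment $(\tau_j,\tau_{j+1}]$. Put
$$n_j=\tau_{j+1}-\tau_j,\qquad \lambda_j=n_j/N,\qquad \Delta_j=\theta_j-\theta_{j-1}\neq0.$$
We work with the total risk $\mathbb E\|\hat\sigma^2-\sigma^2\|^2=\sum_t\mathbb E(\hat\sigma_t^2-\sigma_t^2)^2$, which is $N$ times the mean-square error.

The basic case is $\sigma_t^2=\sigma^2(t/N)$ for a *fixed step function*: a positive function on $[0,1]$ which is constant on each of finitely many intervals of positive length. For such a function, $\lambda_j$ denotes the length of its $j$th interval.

To cover more, choose any sequence $\ell=\ell_N\to\infty$ such that $L:=\ell\log N=o(N)$. For $B\ge1$, let $\Theta_N(B)$ be the set of vectors $\sigma^2$, with any number of jumps, for which
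$$1/B\le\theta_j\le B\quad(0\le j\le M),\qquad \Delta_j^2\min(n_{j-1},n_j)\ge L\quad(1\le j\le M).\tag{2}$$

### 2.2 The risk constant

Let $Z$ have law $F$, with mean 0, variance 1 and $\mathbb EZ^4<\infty$. Write $F[a]$ for the law of $\sqrt aZ$, and $C_c^1$ for the continuously differentiable functions of compact support. With $\mu=\mathbb EZ^3$, define
$$v_*=\operatorname{var}(Z^2-\mu Z)=v-\mu^2,\qquad w=\inf\{\operatorname{var}\psi(Z):\ \psi\in C_c^1,\ \tfrac12\mathbb EZ\psi'(Z)=1\}.$$
Then $4/w$ is the Fisher information for scale, in a variational form which needs no density (Huber, 1981; Ruckdeschel & Rieder, 2010). The value $w=0$ is allowed, and Appendix C shows that $w\le v_*$.

Next, let $P\ne Q$ be laws with densities $p,q$ with respect to a common measure. Let $Y_t$, $t\in\mathbb Z$, be independent, with law $P$ for $t\le0$ and $Q$ for $t>0$. The likelihood ratio of a change at $k$ against a change at 0 is
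$$\Lambda_k=\prod_{0<t\le k}\frac{p(Y_t)}{q(Y_t)}\quad(k\ge0),\qquad \Lambda_k=\prod_{k<t\le0}\frac{q(Y_t)}{p(Y_t)}\quad(k<0).$$
For summable nonnegative weights $\omega=(\omega_k)$, not all zero, put
$$\pi_t(\omega)=\frac{\sum_{k<t}\omega_k}{\sum_k\omega_k},\qquad S(\omega)=\sum_{t\in\mathbb Z}\{\pi_t(\omega)-\mathbb I(t>0)\}^2.$$
The cost of a jump from level $a$ to level $b$ is
$$J_F(a,b)=(a-b)^2\,\kappa(F[a],F[b]),\qquad\text{where }\ \kappa(P,Q)=\mathbb ES(\Lambda).$$
It is finite by Lemma A.1. Our risk constant is
$$R(\sigma^2,F)=w\sum_{j=0}^M\theta_j^2+(v_*-w)\sum_{j=0}^M\lambda_j\theta_j^2+\sum_{j=1}^MJ_F(\theta_{j-1},\theta_j).\tag{3}$$
The three terms account for the unknown levels, the unknown law and the unknown jump times. The middle term is $(v_*-w)\int_0^1\sigma^4$, so it does not grow with the number of segments.

## 3 An efficient estimation theory

### 3.1 The estimation algorithm

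Put $K=\lfloor\log\ell\rfloor$, and take $N$ so large that $K\ge3$. Let $e_1,e_2,\dots$ enumerate the cubic B-splines on the grids $2^{-i}\mathbb Z$, $i\ge0$, each scaled so that $(1+z^2)(|e_k|+|e_k'|+|e_k''|)\le1$. Write $\mathbf e=(e_1,\dots,e_K)^\top$. The algorithm does not use $M$, $B$ or $F$.

1. *Segmentation.* For integers $m\ge1$ and $m\le i\le N/K-m$, average the Fisz ratios (with $0/0=0$):
$$f_{m,i}=\frac1m\sum_{r=1}^m\frac{X^2_{(i+r)K}-X^2_{(i+r-m)K}}{X^2_{(i+r)K}+X^2_{(i+r-m)K}}.$$
Call $[(i-m)K,(i+m)K]$ *significant* if $|f_{m,i}|>4\sqrt{(\log N)/m}$. Select a shortest significant interval, discard all intervals meeting it, and repeat until none is left. Let $\tilde\tau_1<\dots<\tilde\tau_{\tilde M}$ be the selected midpoints, and set $\tilde\tau_0=0$, $\tilde\tau_{\tilde M+1}=N$.

2. *Splitting.* Define windows $W_j=(\tilde\tau_j-\rho_j,\tilde\tau_j+\rho_j]$, where $\rho_j=\lfloor\min(\tilde\tau_j-\tilde\tau_{j-1},\tilde\tau_{j+1}-\tilde\tau_j)/K\rfloor$. The remaining times form intervals $C_0,\dots,C_{\tilde M}$. Put
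$$T_j=\{t\in C_j:t\equiv1\bmod K\},\qquad D_j=\{t\in C_j:t\not\equiv0,1\bmod K\},\qquad D=\textstyle\bigcup_jD_j.$$

3. *Learning the score.* Let $\tilde\theta_j$ be the mean of $\min(X_t^2,|T_j|^{1/2})$ over $T_j$, clipped to $[1/K,K]$. Put $\tilde Z_t=X_t/\tilde\theta_j^{1/2}$ on $C_j$, and let $\hat F$ be the empirical law of the $\tilde Z_t$ over $\bigcup_jT_j$. Define
$$\Sigma=\operatorname{cov}_{\hat F}(\mathbf e)+K^{-1}\mathrm{Id},\qquad \boldsymbol\nu=\tfrac12\int z\,\mathbf e'(z)\,d\hat F,\qquad \hat\psi=\frac{\boldsymbol\nu^\top\Sigma^{-1}\mathbf e}{\max(\boldsymbol\nu^\top\Sigma^{-1}\boldsymbol\nu,\,1/K)}.$$
Let $\hat\mu$ be the third moment of $\hat F$ after clipping to $[-K,K]$, and put $\hat\chi(z)=z^2-\hat\mu z$.

4. *Levels.* Set
$$\hat\theta_j=\tilde\theta_j\Big\{\frac1{|D_j|}\sum_{t\in D_j}\hat\psi(\tilde Z_t)+\frac1{|D|}\sum_{t\in D}(\hat\chi-\hat\psi)(\tilde Z_t)\Big\}.$$

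5. *Jumps.* Round each $X_t$ independently to a point $Y_t$ of $\mathcal A=\{i/K:|i|\le K^2\}$, as follows. With probability $1/K$, draw $Y_t$ uniformly. Otherwise, clip $X_t$ to $[-K,K]$ and round it at random to a neighbouring grid point, preserving the mean. Let $\hat p_j$ be the relative frequencies of the $Y_t$ on $C_j$. For $|k-\tilde\tau_j|\le\rho_j$, put
$$\hat\omega_{j,k}=\prod_{t\in W_j,\,t\le k}\hat p_{j-1}(Y_t)\prod_{t\in W_j,\,t>k}\hat p_j(Y_t),$$
and let the other weights be zero. With $\hat\pi_t=\pi_t(\hat\omega_j)$, define
$$\bar\sigma_t^2=\hat\theta_j\ \text{ on }C_j,\qquad \bar\sigma_t^2=(1-\hat\pi_t)\hat\theta_{j-1}+\hat\pi_t\hat\theta_j\ \text{ on }W_j.$$
If any quantity so far is undefined, set $\bar\sigma^2=0$.

6. *Safeguard.* For an interval $I$, let $s_I=\sqrt{|I|/\log N}$, and let $\bar X_I$ be the mean of $\min(X_t^2,s_I)$ over $I$. Call an interval *adequate* if the sets $[\bar X_I-K/s_I,\bar X_I+K/s_I]$, over all its subintervals $I$, have a common point. Working from the left, partition $\{1,\dots,N\}$ into longest possible adequate intervals. On each, let $\check\sigma^2$ be the midpoint of the common points. Project $\bar\sigma^2$ onto the ball with centre $\check\sigma^2$ and squared radius $8(\tilde M+1)K^2\log N$, and clip each coordinate to $[0,K]$. The result is $\hat\sigma^2$.

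Our bounds include the randomness of the rounding. By Jensen's inequality they also hold for the non-randomised estimator $\mathbb E(\hat\sigma^2\mid X_1,\dots,X_N)$.

### 3.2 Mean-square error

We let the innovation law vary with $N$, so that the results are locally uniform in it.

**Assumption 3.1** *The $Z_t$ have law $F_N$, where $F_N\to F$ weakly and $\int z^4dF_N\to\int z^4dF<\infty$.*

Any fixed law with a finite fourth moment qualifies, including discrete laws and laws with an atom at zero.

**Theorem 3.1** *(Fixed step function.) Suppose that model (1) and Assumption 3.1 hold, with $\sigma_t^2=\sigma^2(t/N)$ for a fixed step function. Then*
$$\frac1N\sum_{t=1}^N\mathbb E(\hat\sigma_t^2-\sigma_t^2)^2\le\frac{R(\sigma^2(\cdot),F)+o(1)}N.$$
*The same bound holds along any sequence of vectors with the same number of jumps whose levels $\theta_j$ and proportions $\lambda_j$ converge to those of $\sigma^2(\cdot)$.*

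**Theorem 3.2** *(Many jumps.) Suppose that model (1) and Assumption 3.1 hold, and fix $B$. Uniformly over $\sigma^2\in\Theta_N(B)$, we have $\mathbb E\|\hat\sigma^2-\sigma^2\|^2=O(M+1)$. If $F$ has a Lebesgue density, then, again uniformly,*
$$\mathbb E\|\hat\sigma^2-\sigma^2\|^2\le R(\sigma^2,F)+o(M+1).$$

**Theorem 3.3** *(Arbitrary jumps.) Suppose that model (1) and Assumption 3.1 hold, and fix $B$. For all large $N$ and every $\sigma^2\in(0,B]^N$,*
$$\mathbb E\|\hat\sigma^2-\sigma^2\|^2\le33(M+1)K^2\log N.$$

**Remark 3.1** The factor $K$ can be made to diverge as slowly as desired. Table 1 lists the constants for three laws. In each case, Theorem 3.1 gives the rate $1/N$.

| Innovations | Haar-Fisz bound | $w$ | $v_*$ |
|---|---|---|---|
| Gaussian | $N^{-1+\delta}$ | $2$ | $2$ |
| Laplace | $N^{-2/5}$ | $4$ | $5$ |
| Student, $k>4$ degrees of freedom | not covered | $2+6/k$ | $2+6/(k-4)$ |

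Table 1: The earlier rate and the constants in (3).

## 4 Optimality

A *tilt* of $F$ is a bounded function $g$ with $\mathbb Eg(Z)=\mathbb EZg(Z)=0$. For small $|u|$, let $F_{g,u}$ be the law $(1+ug)\,dF$, rescaled to unit variance. Take any $h=h_N\to\infty$ with $h\le K$. Let $\mathcal U_N(\sigma^2,g)$ consist of the pairs $(\sigma'^2,F_{g,u})$ such that $\sigma'^2$ has $M$ jumps and
$$|\log(\theta_j'/\theta_j)|\le3h/\sqrt{n_j},\qquad|\tau_j'-\tau_j|\le h/\Delta_j^2,\qquad|u|\le h/\sqrt N.$$
Write $\mathcal M_N(\sigma^2,g)$ for the infimum, over all estimators, of the maximum total risk on $\mathcal U_N(\sigma^2,g)$.

**Theorem 4.1** *(Lower bound.) Let $F$ have mean 0 and variance 1, and fix $B\ge1$ and $\varepsilon>0$. There is a tilt $g$ such that, for all large $N$ and all $\sigma^2\in\Theta_N(B)$,*
$$\mathcal M_N(\sigma^2,g)\ge\begin{cases}R(\sigma^2,F)-\varepsilon(M+1)&\text{if }\mathbb EZ^4<\infty,\\ 1/\varepsilon&\text{if }\mathbb EZ^4=\infty.\end{cases}$$

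If $\mathbb EZ^4<\infty$, every sequence $F_{g,u_N}$ with $u_N\to0$ satisfies Assumption 3.1. For a fixed step function, Theorem 3.1 therefore holds uniformly over $\mathcal U_N$, and we obtain the following.

**Corollary 4.1** *For every fixed step function and every innovation law $F$ with a finite fourth moment,*
$$\sup_g\liminf_{N\to\infty}\mathcal M_N(\sigma^2,g)=\sup_g\limsup_{N\to\infty}\mathcal M_N(\sigma^2,g)=R(\sigma^2(\cdot),F).$$
*The single estimator $\hat\sigma^2$ attains this value for all such functions and laws.*

**Remark 4.1** The bounds also match for many jumps, up to $o(M+1)$, if $F$ has a density and (2) holds with $2L$ in place of $L$. The vectors in $\mathcal U_N$ then lie in $\Theta_N(2B)$ for large $N$, and by Lemma A.3 the value of $R$ varies by $o(M+1)$ over them.

Finally, the factor $\log N$ in (2) cannot be replaced by one of smaller order.

**Proposition 4.1** *Let the innovations be Gaussian. For large $N$, every estimator has total risk at least $(\log N)/40$ at some $\sigma^2$ which has $M\le2$ and satisfies (2) with $B=2$ and $L=(\log N)/4$.*

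## 5 Concluding remarks

For a fixed step function, we have determined the optimal mean-square rate and its constant under the weakest possible moment condition. Ignorance of the innovation law adds only the term $(v_*-w)\int\sigma^4$, which vanishes for Gaussian innovations.

The results are asymptotic. We chose the tuning constants for ease of proof and have not studied their numerical performance. We do not give the exact constant when (2) fails. For long segments, (2) is stronger than the detection condition which Verzelen *et al.* (2023) obtain in the sub-Gaussian mean model.

## A The cost of a jump

Write $\alpha=\alpha(P,Q)=1-\int\sqrt{pq}$. Recall that $\sqrt\alpha$ is a metric, that $\alpha$ is subadditive over products, and that the total variation distance is at most $\sqrt{2\alpha}$. Since $\mathbb E\Lambda_k^{1/2}=(1-\alpha)^{|k|}$, the weights $\Lambda$ are almost surely summable. The positive constants $c,C$ may change from line to line.

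**Lemma A.1** *Let $h\ge1$ and $0\le\eta\le1$, and let $\Xi\ge0$ satisfy $\mathbb Ee^\Xi\le1+\eta$. Let $\omega$ be random weights such that, on an event $\Omega$,*
$$\omega_k\le\Lambda_ke^{\Xi+\eta\alpha|k|}\ \text{ for all }k,\qquad\omega_k\ge\Lambda_ke^{-\Xi-\eta\alpha|k|}\ \text{ for }|k|\le h/\alpha.$$
*Then, for an absolute constant $C$,*
$$\alpha\,\mathbb E\,\mathbb I_\Omega S(\omega)\le C,\qquad\alpha\,\mathbb E\,\mathbb I_\Omega|S(\omega)-S(\Lambda)|\le C(he^{-h/6}+h^2\eta).$$
*For the first conclusion, the lower bound on $\omega_k$ is needed only on one of $[0,1/\alpha]$ and $[-1/\alpha,0]$.*

**Proof.** On each side of zero, $\Lambda_k^{1/2}e^{\alpha|k|}$ is a nonnegative supermartingale in $|k|$. Its supremum $\Gamma$ therefore satisfies $\mathbb P(\Gamma>x)\le2/x$.

Let $H=\alpha\sum_{0\le k\le1/\alpha}\Lambda_k$. We claim that $\mathbb P(H<y)\le72y$. As $H\ge\alpha$, we may assume $\alpha<y\le1/8$. For $k\ge0$ we have $\mathbb E(\Lambda_k^{1/2}-1)^2\le2k\alpha$, so $\mathbb P(\Lambda_k<1/4)\le8k\alpha$. Take $n=\lceil8y/\alpha\rceil$. By Markov's inequality, the probability that more than half of $\Lambda_0,\dots,\Lambda_{n-1}$ are below $1/4$ is at most $8n\alpha\le72y$. Otherwise $H\ge\alpha n/8\ge y$. This proves the claim, and the negative side is symmetric.

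Let $V_d(\omega)=\sum_{|k|\ge d}\omega_k/\sum_k\omega_k$. On $\Omega\cap\{\Gamma\le x,\ H\ge1/x,\ e^\Xi\le x\}$, the numerator is at most $4x^3e^{-\alpha d}/\alpha$ and the denominator is at least $1/(ex^2\alpha)$. Taking $x=e^{\alpha d/6}$ gives
$$\mathbb E\,\mathbb I_\Omega V_d(\omega)\le Ce^{-\alpha d/6}.$$
The same holds for $\Lambda$. Since $|\pi_t(\omega)-\mathbb I(t>0)|\le V_{|t|}(\omega)$, the first conclusion follows. Also, the terms with $|t|>h/\alpha$ contribute at most $Ce^{-h/6}/\alpha$ to the expectations of $\mathbb I_\Omega S(\omega)$ and $S(\Lambda)$.

At most $3h/\alpha$ terms remain. Restricting either set of weights to $|k|\le h/\alpha$ changes $\pi_t$ by at most $V_{h/\alpha}$. After restriction and normalisation, each $\omega$-weight is at least $e^{-2(\Xi+\eta h)}$ times the corresponding $\Lambda$-weight. Hence
$$|\pi_t(\omega)-\pi_t(\Lambda)|\le V_{h/\alpha}(\omega)+V_{h/\alpha}(\Lambda)+2(\Xi+\eta h).$$
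As $\mathbb E\Xi\le\eta$, summing gives the second conclusion. □

Now let $\tau$ be uniform on $\{0,\dots,n\}$. Given $\tau$, let $Y_1,\dots,Y_n$ be independent, with law $P$ up to time $\tau$ and $Q$ afterwards. Let $\kappa_n(P,Q)$ be the Bayes risk for estimating $\{\mathbb I(t>\tau)\}_{t=1}^n$ under summed squared error. Then
$$\kappa\le C/\alpha,\qquad|\kappa_n-\kappa|\le C\alpha^{-1}(n\alpha)^{-1/2}\quad\text{if }n\alpha\ge2.\tag{4}$$
Indeed, given $\tau=k$ and after shifting time, the Bayes rule has loss $S(\Lambda\mathbb I_{[-k,n-k]})$. Apply Lemma A.1 with $\eta=\Xi=0$ and $h=\sqrt{n\alpha}$. Its second conclusion covers those $k$ at distance at least $h/\alpha$ from both ends. Its first conclusion covers the others, which form a fraction at most $4/h$.

Since rules with values in $[0,1]^n$ have loss at most $n$, we also have
$$|\kappa_n(P,Q)-\kappa_n(P',Q')|\le n\big[2n\max\{\alpha(P,P'),\alpha(Q,Q')\}\big]^{1/2}.\tag{5}$$

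The next lemma is essentially due to Huber (1981) and Ruckdeschel & Rieder (2010). We include its proof for our class of test functions.

**Lemma A.2** *Let $\mathbb EZ^4<\infty$ and $w>0$. There is a function $\phi$ with $\mathbb E\phi=\mathbb EZ\phi=0$, $\mathbb EZ^2\phi=1$, $\mathbb E\phi^2=1/w$ and*
$$\tfrac12\mathbb EZ\psi'(Z)=\mathbb E\psi(Z)\phi(Z),\qquad\psi\in C_c^1.\tag{6}$$
*The family $F[e^s]$ is differentiable in quadratic mean at $s=0$ with score $\phi$, and $\alpha(F,F[e^s])\le s^2/(8w)$.*

**Proof.** The functions $\psi-\mathbb E\psi$ are dense in the mean-zero subspace of $L^2(F)$. On them, the left side of (6) is a linear functional of norm $w^{-1/2}$, so the Riesz theorem gives $\phi$. Smooth truncation extends (6) to $\psi(z)=z$ and $\psi(z)=z^2$, which gives the stated moments. Applying (6) to bumps shrinking to the origin gives $\phi(0)F(\{0\})=0$.

On each half-line, change variable to $x=\log z^2$. Then (6) says that the image measure has distributional derivative equal to $-\phi$ times itself. It therefore has an absolutely continuous density $p$ with $p'=-\phi p$. Differentiating $\sqrt{p+\epsilon}$ and letting $\epsilon\downarrow0$ shows that $\sqrt p$ has weak derivative $-\phi\sqrt p/2\in L^2$. Passing to $F[e^s]$ translates $p$ by $s$ and fixes any atom at zero. Both remaining claims follow. □

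Let $P_N[a]$ be the law of the rounded version of $\sqrt aZ$ when $Z\sim F_N$. Put $J_N(a,b)=(a-b)^2\kappa(P_N[a],P_N[b])$. By the Paley–Zygmund and Markov inequalities, there are constants $c,A_0$ such that
$$\mathbb P(1/2\le Z^2\le A_0)\ge c\quad\text{under }F\text{, and under }F_N\text{ for large }N.\tag{7}$$

**Lemma A.3** *Let Assumption 3.1 hold, and let all levels lie in $[1/B,B]$.*

*(i) For large $N$, both $\alpha(P_N[a],P_N[b])$ and $\alpha(F[a],F[b])$ are at least $c(a-b)^2$. Consequently $J_N,J_F\le C$.*

*(ii) $J_F$ can be extended to the diagonal so that $\limsup J_N(a_N,b_N)\le J_F(a,b)$ whenever $a_N\ne b_N$ and $(a_N,b_N)\to(a,b)$. If $F$ has a density, the extended function is continuous on $[1/B,B]^2$.*

**Proof.** (i) Take an integer $A\ge\sqrt{BA_0}$. By (7), the means of $\min(|x|,A)$ at levels $a$ and $b$ differ by at least $c|a-b|$. This function is linear between grid points, so for $K\ge A$ rounding only multiplies the difference by $1-1/K$. Thus the total variation distances are at least $c|a-b|$, which gives the bound on $\alpha$. Now use (4).

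(ii) *Case $a\ne b$.* The quantity $\kappa_n$ is the infimum of the risks of continuous rules with values in $[0,1]^n$. It is therefore upper semicontinuous under weak convergence. Since $P_N[a_N]\to F[a]$ and $P_N[b_N]\to F[b]$ weakly, the inequality follows from (4) and (i). If $F$ has a density, $a\mapsto F[a]$ is continuous in total variation. Then (4) and (5) give continuity of $J_F$ off the diagonal.

*Case $a=b$.* Put $\delta=\log(b_N/a_N)$, fix $T>0$, and let $n=\lfloor T/\delta^2\rfloor$. Consider the observation
$$\xi(x)=(x-\tau)_++\sqrt V\,W(x),\qquad0\le x\le T,$$
where $W$ is a Brownian motion and $\tau$ is independent and uniform on $[0,T]$. Let $\beta(T,V)$ be the Bayes risk for estimating $\mathbb I(x>\tau)$ under squared $L^2[0,T]$ loss. We show that
$$\limsup\delta^2\kappa_n(P_N[a_N],P_N[b_N])\le\beta(T,w),\qquad\delta^2\kappa_n(F[a_N],F[b_N])\to\beta(T,w).\tag{8}$$

For the upper bounds, take $\psi\in C_c^1$ with $\frac12\mathbb E_FZ\psi'(Z)=1$, and let $V=\operatorname{var}_F\psi$. Let $\psi_K$ be the piecewise linear interpolant of $\psi(\cdot/\sqrt a)$ on the grid. For large $N$, the means of $\psi(Y/\sqrt a)$ after and before the change differ by
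$$(1-1/K)\int_{\log a_N}^{\log b_N}\tfrac12\mathbb E\{e^{s/2}Z\,\psi_K'(e^{s/2}Z)\}\,ds=\delta\{1+o(1)\}.$$
Both variances tend to $V$. Centre these variables at their mean before the change, multiply by $\delta$, and interpolate their partial sums on $[0,T]$. By Donsker's theorem for bounded triangular arrays, this process and the rescaled change time converge jointly in law to $(\xi,\tau)$.

Apply any continuous rule $C[0,T]\times[0,T]\to[0,1]$ to this process. Its risk times $\delta^2$ converges to its risk in the Brownian problem, which is continuous in $V\ge0$. Let $V\to w$, and then take the infimum over continuous rules, which equals $\beta(T,w)$. The same argument works under $F$ without rounding.

For the lower bound we may assume $w>0$, since $\beta(T,0)=0$. By scaling, the two laws are $F$ and $F[e^\delta]$. Let $\zeta_k$ be the likelihood ratio, with respect to $F^{\otimes n}$, of a change at $k$. Put $\Phi(x,y)=xy/(x+y)$. Discarding singular parts and minimising pointwise gives
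$$\kappa_n\ge\sum_{t=1}^n\mathbb E_{F^{\otimes n}}\Phi\Big(\frac{\sum_{k<t}\zeta_k}{n+1},\frac{\sum_{k\ge t}\zeta_k}{n+1}\Big).\tag{9}$$
Differentiability in quadratic mean yields the usual expansion (van der Vaart, 1998, Theorem 7.2)
$$\log\zeta_k=\delta\sum_{t>k}\phi(Z_t)-(n-k)\delta^2/(2w)+o_P(1).$$
It holds along every sequence $k=k_N$, trivially so when $n-k$ is bounded.

The function $\Phi$ is increasing and Lipschitz. We may thus replace $\zeta_k$ in (9) by $\min(\zeta_k,A)$ for a fixed $A$, and then drop the $o_P(1)$ terms at a total cost $o(n)$. By Donsker's theorem, the resulting ratios converge as a process to $\min\{\zeta(x),A\}$, where
$$\zeta(x)=\exp\big[\{W(T)-W(x)\}/\sqrt w-(T-x)/(2w)\big].$$
Letting $A\to\infty$ gives
$$\liminf\delta^2\kappa_n\ge\int_0^T\mathbb E\,\Phi\Big(\frac1T\int_0^x\zeta,\ \frac1T\int_x^T\zeta\Big)dx=\beta(T,w).$$
The equality holds because $\zeta$ is the likelihood ratio in the Brownian problem, whose laws are mutually absolutely continuous. This proves (8).

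By (4) and (i), $\delta^2|\kappa_n-\kappa|\le CT^{-1/2}$ for both pairs in (8), once $T$ and $N$ are large. It follows that $\beta=\lim_{T\to\infty}\beta(T,w)$ exists and is finite, and that
$$\limsup J_N(a_N,b_N)\le a^2\beta=\lim J_F(a_N,b_N).$$
Setting $J_F(a,a)=a^2\beta$ completes the proof. □

## B Properties of the estimator

Throughout, $N$ is large, and all constants and $o(1)$ terms are uniform in $\sigma^2$ and $j$. We write $x\preceq y$ if $x\le CK^Cy$. As $K\le\log\ell\le\log L$, any quantity which is $\preceq$ a negative power of $\ell$ or $L$ is $o(1)$.

Let $\Omega_1$ be the event that $|f_{m,i}-\mathbb Ef_{m,i}|\le4\sqrt{(\log N)/m}$ for all $m,i$. Let $\Omega_2$ be the event that, for every $j$ and every interval $I$ inside segment $j$:

- $|\bar X_I-\theta_j|\le K/s_I$;
- all relative frequencies of the $Y_t$ on $I$ are within $2/s_I$ of their means.

The bias of $\bar X_I$ is at most $\mathbb EX_t^4/s_I\le C/s_I$. By Bernstein's inequality, $\bar X_I$ deviates from its mean by more than $K/(2s_I)$ with probability at most $2N^{-cK}$. By Hoeffding's inequality, each of the other requirements fails with probability at most $2N^{-8}$. Hence $\Omega=\Omega_1\cap\Omega_2$ has $\mathbb P(\Omega^c)\le N^{-5}$. The loss never exceeds $NK^2$, so $\Omega^c$ contributes $o(1)$ to the risk.

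**Proof of Theorem 3.3.** If an interval contains no jump, then $\mathbb Ef_{m,i}=0$ by symmetry. On $\Omega$, each selected interval therefore contains a jump. These intervals are disjoint, so $\tilde M\le M$.

On $\Omega$, all subintervals of true segments are adequate, so Step 6 produces at most $M+1$ pieces. Their common refinement with the true segments has at most $2M+1$ intervals $I$. On each, $|\check\sigma_t^2-\sigma_t^2|\le2K/s_I$. Thus
$$\|\check\sigma^2-\sigma^2\|^2\le8(M+1)K^2\log N.\tag{10}$$
Clipping cannot increase the loss when $K\ge B$. By the triangle inequality, the loss on $\Omega$ is at most $32(M+1)K^2\log N$. □

From now on, $\sigma^2\in\Theta_N(B)$. In particular, $n_j\ge L/B^2$.

**Lemma B.1** *On $\Omega_1$ we have $\tilde M=M$, $\rho_j=\{1+o(1)\}\min(n_{j-1},n_j)/K$ and $|\tilde\tau_j-\tau_j|=o(\rho_j)$. Consequently $C_j$ lies in segment $j$, $|T_j|\ge n_j/(2K)$ and $|D_j|=\{1+o(1)\}n_j$.*

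**Proof.** For independent innovations $Z,Z'$, the ratio $(bZ^2-aZ'^2)/(bZ^2+aZ'^2)$ has mean zero when $b=a$. Its derivative in $b$ is nonnegative, and is at least $c$ when $Z^2,Z'^2\in[1/2,A_0]$. By (7), its mean has modulus at least $c_0|b-a|$ for some $c_0>0$.

Take $i=\lfloor\tau_j/K\rfloor$ and $m=\lceil65(\log N)/(c_0\Delta_j)^2\rceil$. The corresponding interval $I_j^*$ contains $\tau_j$ and has length at most
$$H_j:=CK(\log N)/\Delta_j^2\le(CK/\ell)\min(n_{j-1},n_j).$$
It lies within the two adjacent segments, and $|\mathbb Ef_{m,i}|>8\sqrt{(\log N)/m}$. It is thus significant on $\Omega_1$.

We show by induction that a selected interval containing $\tau_j$ has length at most $H_j$. Every earlier selection contains some other jump $\tau_k$ and has length at most $H_k$. It misses $I_j^*$, since $H_j+H_k<|\tau_j-\tau_k|$. So $I_j^*$ is still available, which proves the claim. For the same reason, selection cannot stop while some jump is uncovered.

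Hence each jump lies in its own selected interval, and $|\tilde\tau_j-\tau_j|\le H_j$. The remaining statements follow because $K^2/\ell\to0$. □

**Lemma B.2** *We have*
$$\mathbb E\,\mathbb I_{\Omega_1}\sum_jn_j(\hat\theta_j-\theta_j)^2\le\sum_j\theta_j^2\{(1-\lambda_j)w+\lambda_jv_*\}+o(M+1).$$

**Proof.** Condition on the observations at multiples of $K$, with values in $\Omega_1$. The sets $T_j,D_j$ are then fixed, and their observations keep their original laws.

*The pilot.* Let $m=|T_j|$. For $t\in T_j$, the variable $\min(X_t^2,\sqrt m)$ has bias at most $C/\sqrt m$, variance at most $C$ and fourth central moment at most $Cm$. Hence $\mathbb E(\tilde\theta_j-\theta_j)^4\le C/m^2$. The ratio $r_j=\theta_j/\tilde\theta_j$ lies in $\mathcal I=[1/(BK),BK]$ and satisfies
$$\mathbb E(r_j-1)^4\preceq n_j^{-2}.\tag{11}$$
Note that $\tilde Z_t=\sqrt{r_j}Z_t$ on $C_j$.

*The score.* By construction,
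$$\sup_z\,(1+z^2)(|\hat\psi|+|\hat\psi'|+|\hat\psi''|)\preceq1,\qquad|\hat\mu|\preceq1.\tag{12}$$
Let $\mathcal W$ be the supremum of $|\int\varphi\,d(\hat F-F_N)|$ over 1-Lipschitz $\varphi$. By (11), $\mathbb E|\tilde Z_t-Z_t|\preceq L^{-1/2}$. The empirical distribution function of $m$ innovations has expected $L^1$ error at most $m^{-1/2}\int\{F_N(1-F_N)\}^{1/2}\le Cm^{-1/2}$. Thus $\mathbb E\mathcal W\preceq L^{-1/2}$, and $\Omega_3=\{\mathcal W\le L^{-1/4}\}$ has $\mathbb P(\Omega_3^c)\preceq L^{-1/4}$.

Fix $\epsilon>0$. Finite combinations of the $e_k$ approximate any member of $C_c^1$ and its derivative uniformly, with uniformly bounded supports. So there is a fixed combination $\psi^*$ with $\frac12\mathbb E_FZ\psi^{*\prime}(Z)=1$ and $\operatorname{var}_F\psi^*\le w+\epsilon$. Write it as $\mathbf a^\top\mathbf e$.

On $\Omega_3$, we have $\mathbf a^\top\boldsymbol\nu=1+o(1)$ and $\mathbf a^\top\Sigma\mathbf a\le w+\epsilon+o(1)$. The Cauchy–Schwarz inequality gives $\boldsymbol\nu^\top\Sigma^{-1}\boldsymbol\nu\ge1/(w+2\epsilon)>1/K$. It follows that
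$$\tfrac12\int z\hat\psi'\,d\hat F=1,\qquad\operatorname{var}_{\hat F}\hat\psi\le(\boldsymbol\nu^\top\Sigma^{-1}\boldsymbol\nu)^{-1}\le w+2\epsilon.$$
By (12), replacing $\hat F$ by $F_N$ changes the left sides by $\preceq L^{-1/4}$. Also $|\hat\mu-\int z^3dF_N|\le3K^2\mathcal W+C/K$, so $\hat\mu=\mu+o(1)$ on $\Omega_3$.

Put $\Psi(r)=\int\hat\psi(\sqrt rz)\,dF_N$, so that $\Psi'(1)=\frac12\int z\hat\psi'\,dF_N$. Using (12) outside $\Omega_3$, we conclude that
$$\mathbb E\{\Psi'(1)-1\}^4\preceq L^{-1/4},\qquad\mathbb E\operatorname{var}_{F_N}\hat\psi\le w+o(1),\qquad\mathbb E\operatorname{var}_{F_N}\hat\chi\le v_*+o(1).\tag{13}$$

*The bias.* Condition further on the observations in $\bigcup_jT_j$. Write $d_j=|D_j|$ and $\hat\lambda_j=d_j/|D|=\{1+o(1)\}\lambda_j$. The conditional mean of $\hat\theta_j$ is
$$\tilde\theta_j\Big[\Psi(r_j)+\sum_i\hat\lambda_i\{r_i-\Psi(r_i)\}\Big]=\theta_j+\tilde\theta_j\Big(b_j-\sum_i\hat\lambda_ib_i\Big),$$
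where $b_j=\Psi(r_j)-\Psi(1)-(r_j-1)$. By (12), $|\Psi''|\preceq1$ on $\mathcal I$, so
$$|b_j|\preceq|\Psi'(1)-1|\,|r_j-1|+(r_j-1)^2.$$
By (11), (13) and the Cauchy–Schwarz inequality, $d_j\mathbb Eb_j^2\preceq L^{-1/8}$. The squared biases, weighted by $d_j$, sum to at most $K^2\sum_jd_jb_j^2$. This has expectation $o(M+1)$.

*The variance.* Let $V_1(r)$ and $V_3(r)$ be the variances of $\hat\psi(\sqrt rZ)$ and $(\hat\chi-\hat\psi)(\sqrt rZ)$ under $F_N$, and let $V_2(r)$ be their covariance. The conditional variance of $\hat\theta_j$, multiplied by $d_j$, is exactly
$$\tilde\theta_j^2\Big\{V_1(r_j)+2\hat\lambda_jV_2(r_j)+\hat\lambda_j\sum_i\hat\lambda_iV_3(r_i)\Big\}.$$
By (12) and the bounded fourth moments, $|V_k|+|V_k'|\preceq1$ on $\mathcal I$. By (11), replacing $\tilde\theta_j$ by $\theta_j$ and every $r_i$ by 1 therefore costs $\preceq L^{-1/2}$ in expectation. What remains is
$$\theta_j^2\{(1-\hat\lambda_j)\operatorname{var}_{F_N}\hat\psi+\hat\lambda_j\operatorname{var}_{F_N}\hat\chi\}.$$
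The result follows from (13) and $d_j=\{1+o(1)\}n_j$. □

**Lemma B.3** *We have*
$$\Delta_j^2\,\mathbb E\,\mathbb I_\Omega\sum_{t\in W_j}\{\hat\pi_t-\mathbb I(t>\tau_j)\}^2\le J_N(\theta_{j-1},\theta_j)+o(1).$$

**Proof.** Shift time so that $\tau_j=0$. Let $p,q$ be the mass functions of $P_N[\theta_{j-1}]$ and $P_N[\theta_j]$, and write $\hat p=\hat p_{j-1}$, $\hat q=\hat p_j$. Extend the $Y_t$ of the two adjacent segments to $\mathbb Z$ using independent copies. We verify the hypotheses of Lemma A.1, which do not require the estimated frequencies or the window to be independent of the data.

All values of $p$ and $q$ are at least $1/(3K^3)$. By (2) and Lemma A.3(i), on $\Omega$,
$$\|\hat p/p-1\|_\infty\le\epsilon\sqrt\alpha,\qquad\|\hat q/q-1\|_\infty\le\epsilon\sqrt\alpha,$$
for a deterministic $\epsilon\preceq\ell^{-1/2}$. Put $\varphi=\log(\hat p/p)-\log(\hat q/q)$, so that $\|\varphi\|_\infty\le4\epsilon\sqrt\alpha$. Moreover,
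$$\Big|\sum q\varphi\Big|=\Big|\sum(q-p)\log\frac{\hat p}p+\sum p\log\frac{\hat p}p-\sum q\log\frac{\hat q}q\Big|\le8\epsilon\alpha.$$
Here the first sum has modulus at most $2\sqrt{2\alpha}\cdot2\epsilon\sqrt\alpha$. Each of the others has modulus at most $\epsilon^2\alpha$, since its linear term vanishes. The same bound holds for $\sum p\varphi$.

For $k\ge0$, let $\mathsf M_k(y)=\sum_{0<t\le k}\{\mathbb I(Y_t=y)-q(y)\}$, and define it analogously with $p$ for $k<0$. Put
$$G=\sup_{k,y}\{\sqrt\alpha\,|\mathsf M_k(y)|-\alpha|k|\}.$$
By Hoeffding's lemma, $\exp\{8(\pm\sqrt\alpha\,\mathsf M_k(y)-\alpha|k|)\}$ is a supermartingale on each side. So $\mathbb P(G>x)\le4|\mathcal A|e^{-8x}$.

Let $\omega_k=\hat\omega_{j,k}/\hat\omega_{j,0}$. On $\Omega$, for $|k-\tilde\tau_j|\le\rho_j$, the quantity $\log(\omega_k/\Lambda_k)$ is, up to sign, the sum of $\varphi(Y_t)$ between $0$ and $k$. Hence
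$$|\log(\omega_k/\Lambda_k)|\le8\epsilon\alpha|k|+4\epsilon|\mathcal A|(G+\alpha|k|).$$
For other $k$, $\omega_k=0$. By Lemma B.1, $\alpha\rho_j\ge cL/K\to\infty$ and $|\tilde\tau_j|=o(\rho_j)$. For any fixed $h$, the display therefore covers all $|k|\le h/\alpha$.

Take $\Xi=4\epsilon|\mathcal A|G$ and $\eta=12\epsilon|\mathcal A|^2=o(1)$. The tail bound on $G$ gives $\mathbb Ee^\Xi\le1+\eta$. Apply Lemma A.1, use $\Delta_j^2\le C\alpha$, and let first $N\to\infty$ and then $h\to\infty$. □

**Proof of Theorems 3.1 and 3.2.** On $\Omega$ we have $\tilde M=M$, so by (10) the ball in Step 6 contains $\sigma^2$. Hence $\|\hat\sigma^2-\sigma^2\|\le\|\bar\sigma^2-\sigma^2\|$.

On $C_j$, the error of $\bar\sigma_t^2$ is $\hat\theta_j-\theta_j$. On $W_j$, it is $\Delta_j\{\hat\pi_t-\mathbb I(t>\tau_j)\}$ plus a convex combination of the two adjacent level errors. Over all windows, the squares of these combinations sum to at most $(C/K)\sum_jn_j(\hat\theta_j-\theta_j)^2$, which contributes $o(M+1)$. The cross terms also contribute $o(M+1)$, by the Cauchy–Schwarz inequality, Lemma B.3 and $J_N\le C$. Lemmas B.2 and B.3 now give
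$$\mathbb E\|\hat\sigma^2-\sigma^2\|^2\le\sum_{j=0}^M\theta_j^2\{(1-\lambda_j)w+\lambda_jv_*\}+\sum_{j=1}^MJ_N(\theta_{j-1},\theta_j)+o(M+1).\tag{14}$$

The right side is $O(M+1)$. If $F$ has a density, Lemma A.3(ii) and compactness give $\sup_{a\ne b}\{J_N(a,b)-J_F(a,b)\}\le o(1)$. This proves Theorem 3.2.

The sequences in Theorem 3.1 eventually lie in some $\Theta_N(B)$, because $L=o(N)$. That theorem follows from (14) by applying Lemma A.3(ii) to each of the finitely many jumps. □

## C Proofs of the lower bounds

**Proof of Theorem 4.1.** *The tilt.* Let $\mathcal G=C_c^1+\mathbb R$, a dense subspace of $L^2(F)$.

Suppose first that $\mathbb EZ^4<\infty$. Take $\phi$ from Lemma A.2, or $\phi=0$ if $w=0$. The function $g_0=z^2-1-\mu z-w\phi$ is orthogonal to $1$, $z$ and $\phi$, and
$$\mathbb Eg_0^2=\mathbb EZ^2g_0=v_*-w.$$
In particular $w\le v_*$. If equality holds, put $g=0$ and $\gamma=0$.

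Otherwise, recall that a dense subspace meets any closed affine subspace of finite codimension in a dense subset. Approximating $g_0/(v_*-w)$, we find $g\in\mathcal G$ with
$$\mathbb Eg=\mathbb EZg=\mathbb E\phi g=0,\qquad\mathbb EZ^2g=1,\tag{15}$$
and $\gamma:=1/\mathbb Eg^2\ge v_*-w-\varepsilon/(2B^2)$.

If $\mathbb EZ^4=\infty$, read $w$ and $\phi$ as zero in what follows. Smooth truncations of $z^2$ show that $g\mapsto\mathbb EZ^2g$ is unbounded on $\mathcal G$ in the $L^2(F)$ norm. It stays unbounded after two continuous linear constraints are imposed. So (15) can be met with $\gamma=1/\mathbb Eg^2\ge2B^2/\varepsilon$.

*The prior.* Let $\varpi_b(x)=b^{-1}\cos^2\{\pi x/(2b)\}$ on $[-b,b]$. This density has Fisher information $\pi^2/b^2$. Draw, independently:

- $s_j$ from $\varpi_{h/\sqrt{n_j}}$, or $s_j=0$ if $w=0$;
- $u$ from $\varpi_{h/\sqrt N}$, or $u=0$ if $\gamma=0$;
- $\tau_j'$ uniformly from the integers within $m_j=\lfloor h/\Delta_j^2\rfloor$ of $\tau_j$.

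On the $j$th new segment let $X_t=(\theta_je^{s_j})^{1/2}U_t$, where the $U_t$ are *iid* with law $G_u=(1+ug)F$. By (15), $G_u$ has mean 0 and variance $1+u$. The levels are thus $\theta_j'=\theta_je^{s_j}(1+u)$, and the innovation law is $F_{g,u}$.

By (2), the prior is supported on $\mathcal U_N(\sigma^2,g)$ for large $N$. The windows $(\tau_j-m_j,\tau_j+m_j]$ are disjoint and cover a fraction $o(1)$ of each segment. We bound the Bayes risk outside and inside them.

*Outside the windows.* We use the van Trees argument (Gill & Levit, 1995). If $w=\gamma=0$, the bound (16) below is trivial, so assume otherwise. Fix a time in segment $j$ outside the windows, and condition on all parameters except $s=s_j$ and $u$. Let $\vartheta$ estimate $\theta_j'$. By density in $L^2$ of the marginal law of the data, we may assume $\vartheta\in C_c^1(\mathbb R^N)$. Define
$$\phi_u=\phi-\frac{uzg'}{2(1+ug)},\qquad g_u=\frac g{1+ug}.$$
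Differentiate under the integral and, for $s$, apply (6) in each coordinate. This gives
$$\partial_s\mathbb E_{s,u}\vartheta=\mathbb E_{s,u}\Big\{\vartheta\sum_{\tau_j'<t\le\tau_{j+1}'}\phi_u(U_t)\Big\},\qquad\partial_u\mathbb E_{s,u}\vartheta=\mathbb E_{s,u}\Big\{\vartheta\sum_{t=1}^Ng_u(U_t)\Big\}.$$
Here and below, omit everything concerning a parameter which is held at zero. By (6) and (15), $\phi_u$ and $g_u$ have mean zero under $G_u$. Their variances are $1/w+O(|u|)$ and $1/\gamma+O(|u|)$, and their covariance is $O(|u|)$.

Let $S_1$ and $S_2$ be the two sums above, each plus the logarithmic derivative of the corresponding prior density. Integration by parts in $s$ and $u$ gives
$$\mathbb E(\vartheta-\theta_j')S_1=\mathbb E\,\partial_s\theta_j'=\theta_j+o(1),\qquad\mathbb E(\vartheta-\theta_j')S_2=\mathbb E\,\partial_u\theta_j'=\theta_j+o(1).$$
Since $h\to\infty$, the information in the prior is negligible, and
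$$\mathbb ES_1^2=\{1+o(1)\}n_j/w,\qquad\mathbb ES_2^2=\{1+o(1)\}N/\gamma,\qquad\mathbb ES_1S_2=o(n_j).$$
The Cauchy–Schwarz inequality, applied with $wS_1/n_j+\gamma S_2/N$, yields
$$\mathbb E(\vartheta-\theta_j')^2\ge\{1+o(1)\}\theta_j^2(w/n_j+\gamma/N).$$
The times outside the windows therefore contribute at least
$$\{1+o(1)\}\sum_j\theta_j^2(w+\gamma\lambda_j).\tag{16}$$
If $\mathbb EZ^4=\infty$, this exceeds $1/\varepsilon$ for large $N$, which settles that case.

*Inside the windows.* Condition on all parameters except $\tau_j'$, and put $n=2m_j$. Only the $n$ observations in the $j$th window depend on $\tau_j'$. The Bayes risk over that window is thus $(\theta_j'-\theta_{j-1}')^2\kappa_n(P',Q')$, where $P',Q'$ are the perturbed laws on its two sides.

Let $P=F[\theta_{j-1}]$ and $Q=F[\theta_j]$. By Lemma A.2, the bound $\alpha(G_u,F)\le Cu^2$ and (2),
$$\alpha(P,P')+\alpha(Q,Q')\le Ch^2/\min(n_{j-1},n_j)\le Ch^2\Delta_j^2/L.$$
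Then (4), (5) and Lemma A.3(i) give
$$\Delta_j^2\,|\kappa_n(P',Q')-\kappa(P,Q)|\le Ch^{5/2}L^{-1/2}+Ch^{-1/2}=o(1).$$
Also $\theta_j'-\theta_{j-1}'=\{1+o(1)\}\Delta_j$. Each window thus contributes at least $J_F(\theta_{j-1},\theta_j)-o(1)$. Adding (16) gives $R(\sigma^2,F)-\varepsilon/2-o(M+1)$, as required. □

**Proof of Proposition 4.1.** Let $n=\lceil\log N\rceil$. Compare $\sigma^2\equiv1$ with the vectors obtained by raising it to $3/2$ on one block $(in,(i+1)n]$, where $1\le i\le m=\lfloor N/n\rfloor-2$. All of them satisfy the stated conditions.

The $\chi^2$ divergence of the uniform mixture of these alternatives from the constant case is $\{(4/3)^{n/2}-1\}/m\to0$. The two error probabilities of any test therefore sum to at least $1-o(1)$. Each alternative is at distance $\sqrt n/2$ from the constant vector. Testing whether the estimate lies within $\sqrt n/4$ of that vector shows that the maximum risk is at least $\{1-o(1)\}n/32$. □
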